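# The Sample Complexity of Projective Relational Models

Claude

*Autonomous unpublished manuscript*

## Abstract

A projective relational model can be learned from one observed world and then queried without reference to the size of the domain. We determine how large that world must be for all queries about $k$ entities to be answered with error $\varepsilon$. For every signature that is not purely unary, the answer is $\Theta\big(\varepsilon^{-2}k\,|\Omega^{(k)}|/|\Omega^{(k-1)}|\big)$, where $\Omega^{(k)}$ is the set of worlds of size $k$. For graphs this is $\Theta(k2^k/\varepsilon^2)$, whereas existing bounds have an exponent quadratic in $k$. More generally, for models subject to hard logical constraints, the sample complexity is governed by the number of types that one entity can have over $k$ others. It is polynomial in $k$ exactly when the constraints have finite VC dimension, and at least exponential otherwise. When the VC density exceeds one, the optimal exponent is the VC density plus one. All upper bounds are attained by counting substructures, with no assumption on the functions that define the model.

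## 1 Introduction

Relational training data often consists of a single world, sampled from a domain of unknown size. Projective models suit this situation, because what they say about a set of entities does not depend on how many other entities exist [Shalizi and Rinaldo, 2013; Jaeger and Schulte, 2018]. Jaeger and Schulte [2020] showed that these models are exactly those given by a certain latent variable scheme, which they call AHK models. They left the statistical side open, and suggested that guarantees would first require a parameterized class of functions for use in the scheme.

In this paper we study learning for the whole class. The learner sees a world with $n$ elements and must estimate, in total variation distance, the distribution of worlds with $k$ elements. The probability of one fixed event can be estimated once $n$ is of order $k/\varepsilon^2$. This is of little use for inference from detailed evidence, because the probability of the evidence is usually far below $\varepsilon$. A total variation bound covers all events at once, and it also controls conditional probabilities.

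Existing bounds of this kind require $n$ to exceed the number of non-isomorphic $k$-worlds. That number is $2^{(1/2-o(1))k^2}$ for graphs, and $k!$ for two rankings of the same entities. We show that the true sample complexities in these cases are $\Theta(k2^k/\varepsilon^2)$ and $\Theta(k^3/\varepsilon^2)$. In general, what must be counted is the number of ways in which *one* entity can relate to about $k$ others. We prove upper and lower bounds in terms of this number for every arity and for arbitrary universal constraints.

The upper bounds rest on a deterministic fact: in any world with few types, two random occurrences of the same substructure rarely share an element. The lower bounds have two steps. We first show that no learner does much better than substructure counting. We then construct models in which a substructure reveals the latent identities of some of its elements, so that its frequency inherits their sampling noise.

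## 2 Related Work

**Substructure frequencies.** Concentration of subgraph frequencies is basic to graph limit theory [Borgs et al., 2008] and to moment methods for networks [Bickel et al., 2011]. Kuželka et al. [2018a] give bounds for relational marginals. The closest earlier result is that of Kuželka et al. [2018b]: a family of queries of VC dimension $V$ is estimated uniformly with error of order $\sqrt{kV/n}$, up to a logarithm. For the family of all isomorphism-invariant queries, $V$ is the number of non-isomorphic $k$-worlds. Their proof extracts $\lfloor n/k\rfloor$ independent observations from the data. Our improvement comes from exploiting overlapping observations. Levin and Chandrasekaran [2026] use sampling to relate objects of different sizes in a broader setting.

**Other learning criteria.** Graphon estimation has been studied in squared error [Gao et al., 2015] and in cut distance [Klopp and Verzelen, 2019]. Coregliano and Malliaris [2024] characterize high-arity PAC learning by a VC-type dimension. Their learner observes which points were sampled and predicts a relation on those points. Ours never sees the latent variables and estimates a distribution. Bounded VC dimension is known to give regularity partitions of polynomial size [Alon et al., 2007; Lovász and Szegedy, 2010; Fox et al., 2019]. The implication (A)$\Rightarrow$(D) of Theorem 3 is closely related to those results.

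**Techniques.** Proposition 1 uses Ramsey's theorem in the manner familiar from induced removal lemmas [Alon et al., 2000; Austin and Tao, 2010]. Proposition 3 is a variant of the double-sample arguments of learning theory. The test in Lemma 3 follows the idea of tracing attacks [Dwork et al., 2015], and Lemma 4 is a random coding argument.

## 3 Background

**Worlds and frequencies.** We follow the notation of Jaeger and Schulte [2020]. Let $S$ be a finite relational signature of maximal arity $a$, and let $\Omega^{(n)}$ be the set of $S$-worlds on $[n]=\{1,\dots,n\}$. For a set $I$ of elements, $\omega\downarrow I$ is the induced sub-world. For a tuple $\mathbf i$ of $k$ distinct elements, $\omega\downarrow\mathbf i\in\Omega^{(k)}$ is the induced sub-world relabeled by $i_j\mapsto j$. Small worlds are called *worldlets*.

The *frequency distribution* $P^{(k)}(\cdot|\omega)$ is the distribution of $\omega\downarrow\mathbf i$ for a uniformly random such tuple. We write $d(P,Q)=\frac12\sum_h|P(h)-Q(h)|$ for total variation distance.

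**Models.** An AHK$^-$ model $f$ has independent variables $U_I$, uniform on $[0,1]$, for the nonempty sets $I\subset\mathbb N$ with $|I|\le a$. The atoms whose set of arguments is exactly $I$ receive their truth values from a measurable, permutation-equivariant function $f^{|I|}$ of $(U_J)_{J\subseteq I}$. We write $Q_f^{(n)}$ for the resulting distribution on $\Omega^{(n)}$. These distributions are exchangeable and projective, and disjoint sets induce independent sub-worlds. In particular, $E\,P^{(k)}(\cdot|\omega)=Q_f^{(k)}$ when $\omega\sim Q_f^{(n)}$.

Every projective family is a mixture of AHK$^-$ models over one further variable $U_\emptyset$ [Kallenberg, 2005; Jaeger and Schulte, 2020]. A single world is generated from a single value of $U_\emptyset$, so the corresponding component is all that one can hope to learn. From now on, *model* means AHK$^-$ model.

## 4 Hard Constraints and Types

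### 4.1 Constraint Classes

Let $\mathcal K$ be a class of finite worlds closed under isomorphism and induced sub-worlds. Equivalently, $\mathcal K$ is defined by a set of universal sentences. Put $\mathcal K^{(n)}=\mathcal K\cap\Omega^{(n)}$. We call $f$ a *model of $\mathcal K$* if $Q_f^{(n)}(\mathcal K^{(n)})=1$ for all $n$. Worlds that have probability zero under every model of $\mathcal K$ can be discarded without changing the set of models.

**Definition 1.** A *constraint class* is a nonempty class $\mathcal K$ as above in which every world has positive probability under some model of $\mathcal K$. It is *ordered* if some fixed binary relation is a strict linear order in all its worlds.

Examples are the class of all worlds, (simple undirected) graphs, triangle-free graphs, interval graphs, partial orders, and worlds consisting of $s$ linear orders. Any world of a constraint class can be turned into a finitely described model that obeys the constraints exactly.

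**Proposition 1.** *For each $\omega\in\mathcal K^{(b)}$ there is a structure on $[b]\times[0,1]$, with blocks $\{i\}\times[0,1]$, such that:*

1. *all its finite sub-worlds belong to $\mathcal K$;*
2. *elements from distinct blocks $i_1,\dots,i_m$ induce $\omega\downarrow(i_1,\dots,i_m)$;*
3. *the world induced by a tuple depends only on the blocks of its entries and on the order of their second coordinates within each block.*

We call this structure a *blow-up* of $\omega$. Given weights on the blocks, let each element $v$ use $U_{\{v\}}$ to choose a block and a uniform position in it. This defines a model of $\mathcal K$, which we call an *ordered block model*. If the weights are uniform on a set $I$ with $|I|\ge k$, its $k$-marginal $Q_I$ satisfies

$$d\big(Q_I,\;P^{(k)}(\cdot\,|\,\omega\downarrow I)\big)\le \frac{k^2}{2|I|},\tag{1}$$

because the right side bounds the probability that a block is chosen twice.

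### 4.2 Types

**Definition 2.** Let $A$ be a set of elements of $\omega$, enumerated by $\mathbf a$. Elements $u,v\notin A$ have the same *type over $A$* if $\omega\downarrow(\mathbf a,u)=\omega\downarrow(\mathbf a,v)$. Let $T_\omega(A)$ be the number of types that occur, and let $t_m(\omega)$ be its average over all $m$-element sets $A$. The *type function* of $\mathcal K$ is

$$\tau(m)=\max\{T_\omega(A):\ \omega\in\mathcal K,\ |A|\le m\}.$$

**Example 1.** For $s$ linear orders, a type specifies a gap in each order, so $\tau(m)=(m+1)^s$. In the class of all worlds, and in the class of all graphs, all one-element extensions of $A$ can occur together. Hence $\tau(m)=|\mathcal K^{(m+1)}|/|\mathcal K^{(m)}|$ for these classes. For graphs this is $2^m$.

A *test* is an atom in which a variable $x$ occurs and all other arguments are domain elements, called its parameters. A type over $A$ is given by the truth values of the tests with parameters in $A$.

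**Definition 3.** A set of tests is *shattered* in $\omega$ if each assignment of truth values to them is realized by an element that is not among their parameters. The *VC dimension* of $\mathcal K$ is the supremum of the sizes of sets shattered in its worlds. The *VC density* of $\mathcal K$ is $\limsup_m \log\tau(m)/\log m$.

If the VC dimension is $\nu<\infty$, then the Sauer–Shelah lemma [Sauer, 1972] gives

$$\tau(m)\le\big(|S|(m+1)^a+1\big)^{\nu}.\tag{2}$$

Otherwise $\tau(aj)\ge2^j$ for all $j$.

## 5 Learning from a Single World

A *learner* maps $n$-worlds to distributions on $\Omega^{(k)}$. It may be randomized, and it may depend on $\mathcal K$, $n$ and $k$.

**Definition 4.** The *risk* of a learner $\mathcal L$ is the supremum, over the models $f$ of $\mathcal K$, of

$$E\,d\big(\mathcal L(\omega),Q_f^{(k)}\big),\qquad \omega\sim Q^{(n)}_f.$$

Let $R(n,k)$ be the infimum of the risks of all learners. For $n\ge k$, let $R_{\rm freq}(n,k)$ be the risk of $\omega\mapsto P^{(k)}(\cdot|\omega)$. The *sample complexity* $n_{\mathcal K}(k,\varepsilon)$ is the least $n$ with $R(n,k)\le\varepsilon$.

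By projectivity a learner can discard elements, so $R(n,k)$ is nonincreasing in $n$.

Our first bound involves only the types present in the data. It also applies when there is no generative model at all.

**Proposition 2.** *Let $n\ge4k$. Suppose that either*

- *$\omega\sim Q_f^{(n)}$ for a model $f$, and $Q^{(k)}=Q_f^{(k)}$; or*
- *$\omega$ is induced by a uniformly random $n$-subset of an arbitrary finite world $\omega^*$, and $Q^{(k)}=P^{(k)}(\cdot|\omega^*)$.*

*Then*

$$E\,d\big(P^{(k)}(\cdot|\omega),Q^{(k)}\big)\le5\sqrt{\frac{k\,(E\,t_{2k}(\omega)+k)}{n}}.$$

Frequency counting makes no use of the constraints. Nevertheless, knowing them gives a learner little advantage.

**Proposition 3.** *For every constraint class and all $k\le 2n$,*

$$R_{\rm freq}(2n,k)\le4R(n,k)+\frac{k^2}{2n}.$$

A frequency distribution need not extend to a projective family. If a model is required as output, one can return the uniformly weighted blow-up of the observed world. This one model serves for all $k$, and by (1) its additional error $k^2/(2n)$ affects only the constants in the bounds below.

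## 6 Sample Complexity Theorems

We begin with the case in which nothing is known about the model.

**Theorem 1.** *There are absolute constants $c>0$ and $k_0$ with the following property. Let $\mathcal K$ be the class of all worlds for a signature of arity at least 2, or the class of all graphs. For all $k\ge k_0$ and $0<\varepsilon\le1/400$,*

$$c\,\frac{k}{\varepsilon^2}\,\frac{|\mathcal K^{(k)}|}{|\mathcal K^{(k-1)}|}\;\le\;n_{\mathcal K}(k,\varepsilon)\;\le\;\left\lceil 8\,\frac{k}{\varepsilon^2}\,\frac{|\mathcal K^{(k)}|}{|\mathcal K^{(k-1)}|}\right\rceil .$$

*The upper bound is achieved by frequency counting.*

For general constraints, the type function takes the place of this ratio.

**Theorem 2.** *Let $\mathcal K$ be a constraint class and $0<\varepsilon\le1/400$.*

*(a) For all $n\ge k$ we have $R_{\rm freq}(n,k)\le5\sqrt{k(\tau(2k)+k)/n}$. Hence*

$$n_{\mathcal K}(k,\varepsilon)\le\big\lceil25\,k\,(\tau(2k)+k)/\varepsilon^2\big\rceil .$$

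*(b) There are absolute constants $c,C>0$ such that the following holds for all $k\ge k_0(\mathcal K)$. If $m=\lfloor k/(3\ln k)\rfloor$ and $\tau(m)\ge Ck$, then*

$$n_{\mathcal K}(k,\varepsilon)\ge c\,k\,\tau(m)/\varepsilon^2 .$$

*(c) If $a=2$, $\mathcal K$ is ordered and has finite VC dimension, and $\tau(k)/k\to\infty$, then for large $k$*

$$n_{\mathcal K}(k,\varepsilon)=\Theta\big(k\,\tau(k)/\varepsilon^2\big),$$

*with constants depending only on $\mathcal K$.*

We also obtain a characterization of the classes that can be learned from polynomial amounts of data.

**Theorem 3.** *For a constraint class $\mathcal K$ the following are equivalent.*

- **(A)** *$\mathcal K$ has finite VC dimension.*
- **(B)** *$n_{\mathcal K}(k,\varepsilon)$ is bounded by a polynomial in $k$ and $1/\varepsilon$.*
- **(C)** *Frequency counting reaches risk $\varepsilon$ at a sample size polynomial in $k$ and $1/\varepsilon$.*
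- **(D)** *There is a polynomial $p$ such that the $k$-marginal of every model of $\mathcal K$ is within $\varepsilon$ of that of an ordered block model of $\mathcal K$ with at most $p(k,1/\varepsilon)$ blocks.*

*If these conditions fail, then for $\varepsilon=1/400$ both the sample complexity and the required number of blocks are $2^{\Omega(k)}$. If they hold and the VC density is $\delta>1$, then for each fixed $\varepsilon\le1/400$,*

$$\limsup_{k\to\infty}\frac{\log n_{\mathcal K}(k,\varepsilon)}{\log k}=\delta+1 .$$

All proofs are in the appendix. Table 1 lists some instances.

| Class | $\tau(m)$ | Non-isomorphic $k$-worlds | $\varepsilon^2\,n_{\mathcal K}(k,\varepsilon)$ |
|---|---|---|---|
| Graphs | $2^m$ | $2^{(1/2-o(1))k^2}$ | $\Theta(k2^k)$ |
| One ternary relation | $2^{3m^2+3m+1}$ | $2^{(1-o(1))k^3}$ | $\Theta(k2^{3k^2-3k})$ |
| Partial orders | $2^{\Theta(m)}$ | $2^{\Theta(k^2)}$ | $2^{\Theta(k)}$ |
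| $s\ge2$ linear orders | $(m+1)^s$ | $(k!)^{s-1}$ | $\Theta(k^{s+1})$ |
| Interval graphs | $\Theta(m^2)$ | $2^{\Theta(k\log k)}$ | $\Omega(k^3/\log^2k)$, $O(k^3)$ |

*Table 1: Sample complexities. The earlier general bounds scale with the third column.*

## 7 Discussion

Theorem 1 says how large a query a given data set can support. At fixed small error, a graph with $n$ nodes supports $k=\log_2n-\log_2\log_2n+O(1)$, and in the worst case no method supports more. Counting isomorphism classes gives only $k\approx\sqrt{2\log_2n}$. For a signature with $s$ relations of maximal arity $a\ge2$, the threshold is $k\sim(\log_2n/(sa))^{1/(a-1)}$.

The guarantees carry over to conditional inference. Let the possible evidence values $e$ partition $\Omega^{(k)}$, let $F$ be a query event, and let $\hat Q$ be the estimate. Then

$$Q(e)\big(Q(F|e)-\hat Q(F|e)\big)=\sum_{h\in e}\big(Q(h)-\hat Q(h)\big)\big(\mathbf 1_F(h)-\hat Q(F|e)\big),$$

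where $\hat Q(F|e)\in[0,1]$ is arbitrary if $\hat Q(e)=0$. Summing over $e$ shows that the mean absolute error of the conditional probability is at most $2d(Q,\hat Q)$, however small the individual $Q(e)$ are.

Theorem 3 identifies which background knowledge makes learning feasible. Requiring a partial order, or forbidding triangles, excludes almost all worlds but leaves the sample complexity exponential. It becomes polynomial precisely when the constraints bound the size of shattered sets.

The results have three limits. First, outside Theorem 1 and Theorem 2(c), a logarithmic factor separates the arguments of $\tau$ in the two bounds of Theorem 2. Second, when $\tau$ is nearly linear we do not determine the exponent. Some proviso is necessary there, since one linear order has $\tau(m)=m+1$ and only one exchangeable distribution of each size. Third, the lower bounds concern classes defined by hard constraints. A narrower parametric family, such as the Erdős–Rényi models, can be learned much faster than by counting.

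## 8 Conclusion

We have determined, up to absolute constants, the amount of data needed to learn the $k$-marginal of an arbitrary AHK$^-$ model from one world. Under hard constraints, finite VC dimension characterizes polynomial sample complexity, and VC density above one determines the exponent. These guarantees need no parameterization of the model.

Two questions remain. One is whether the logarithm in Theorem 2(b) is necessary for some unordered class. The other is computational: for which constraint classes can conditional queries to the learned model also be evaluated in polynomial time?

# Appendix

## A Proof for Section 4

**Proof of Proposition 1.** Choose a model $f$ of $\mathcal K$ with $p=Q_f^{(b)}(\omega)>0$, and sample a world on $[b]\times[N]$ from it. Each transversal $((1,x_1),\dots,(b,x_b))$ induces $\omega$ with probability $p$. So some world of $\mathcal K$ on this domain has at least $pN^b$ such transversals.

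By a theorem of Erdős [1964], for any $t$ and all sufficiently large $N$, every subset of $[N]^b$ of density at least $p$ contains a product $V_1\times\dots\times V_b$ with $|V_i|=t$. Take such a product consisting of transversals that induce $\omega$.

For each $(m_1,\dots,m_b)$ with sum at most $a$, color every choice of $m_i$-subsets of the $V_i$ by the world that it induces, listing the elements lexicographically. The product Ramsey theorem [Graham et al., 1990] states that, for any $u$ and sufficiently large $t$, the $V_i$ have subsets of size $u$ on which each of these finitely many colorings is constant.

For $u\ge a$, the constant colors form a table that determines the world on these subsets. There are finitely many possible tables, so one occurs for infinitely many $u$. Use it to define the structure on $[b]\times[0,1]$. Property 3 holds by construction. Every finite sub-world embeds, preserving blocks, in one of the finite worlds just obtained. This gives properties 1 and 2. ∎

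## B Proofs for Section 5

Fix $\omega\in\Omega^{(n)}$ and $2\le j\le n$. Let $X=(X_1,\dots,X_j)$ be a uniformly random tuple of distinct elements, and put $H=\omega\downarrow X$. Define

$$q_v(h)=\Pr(v\in X\mid H=h),\qquad o_j(\omega)=E\sum_{v\in[n]}q_v(H)^2,$$

with $q_v(h)=0$ if $h$ does not occur. Thus $o_j(\omega)$ is the expected number of elements shared by two conditionally independent occurrences of $H$.

Put $Y=\{X_3,\dots,X_j\}$. Consider the elements other than $X_2$ that have the same type as $X_2$ over $Y$. Let $s_j(\omega)$ be the expected number of types that they realize over $Y\cup\{X_2\}$.

**Lemma 1.** *For every world $\omega$,*

$$o_j\le\frac{j\,t_{j-1}+j(j-1)\,s_j}{n-j+1}\qquad\text{and}\qquad 0\le s_j\le t_{j-1}-t_{j-2}+1 .$$

**Proof.** Let $X_{-i}$ be $X$ without its $i$th entry, and let $C_i$ be the set of elements with the same type as $X_i$ over $X_{-i}$. Given $H$ and $X_{-i}$, the element $X_i$ is uniform on $C_i$. Therefore

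$$q_v(H)=E\Big[\sum_{i=1}^j\frac{\mathbf 1[v\in C_i]}{|C_i|}\;\Big|\;H\Big].$$

Jensen's inequality, summation over $v$, and the symmetry of the positions give

$$o_j\le j\,E\frac1{|C_1|}+j(j-1)\,E\frac{|C_1\cap C_2|}{|C_1|\,|C_2|}.\tag{3}$$

Given $X_{-1}$, the element $X_1$ is uniform on $n-j+1$ elements. Each type over $X_{-1}$ then contributes $1/(n-j+1)$ to the expectation of $1/|C_1|$. Hence $E(1/|C_1|)=t_{j-1}/(n-j+1)$.

An element of $C_1\cap C_2$ has the same type over $Y$ as both $X_1$ and $X_2$. So

$$\frac{|C_1\cap C_2|}{|C_1|\,|C_2|}\le\frac{\mathbf 1[X_1\text{ and }X_2\text{ have the same type over }Y]}{|C_1|}.$$

Conditioning on $X_{-1}$ as before shows that the right side has expectation $s_j/(n-j+1)$. With (3) this proves the first claim.

The $T_\omega(Y)-1$ type classes over $Y$ that do not contain $X_2$ each contain at least one class over $Y\cup\{X_2\}$. So the class of $X_2$ contains at most $T_\omega(Y\cup\{X_2\})-T_\omega(Y)+1$ such classes. Taking expectations proves the second claim. ∎

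**Lemma 2.** *In either setting of Proposition 2, and for all $2\le j\le n$,*

$$E\,d\big(P^{(j)}(\cdot|\omega),Q^{(j)}\big)\le\sqrt{2\,E\,o_j(\omega)}.$$

**Proof.** For $h\in\Omega^{(j)}$ put

$$F_h=\sqrt{P^{(j)}(h|\omega)},\qquad F_{h,v}=\sqrt{\Pr(H=h,\ v\notin X\mid\omega)}=F_h\sqrt{1-q_v(h)} .$$

Then $0\le F_h-F_{h,v}\le F_h\,q_v(h)$, and $F_{h,v}$ depends only on the sub-world obtained by deleting $v$. We claim that

$$\operatorname{Var}F_h\le E\sum_v(F_h-F_{h,v})^2 .\tag{4}$$

In the first setting, $\omega$ is a function of the independent vectors $W_v=(U_I)_{\max I=v}$ for $v\in[n]$, and $F_{h,v}$ does not depend on $W_v$. Under exactly these conditions, (4) is the Efron–Stein inequality [Boucheron et al., 2013, Theorem 3.1].

In the second setting, let $\omega^*$ have $N$ elements. We may assume $N>n$. Consider the Markov chain on $n$-subsets $I$ that deletes a uniform element $v$ and then inserts a uniform element outside $I\setminus\{v\}$. The Bernoulli–Laplace swap chain has spectral gap $N/(n(N-n))$ [Diaconis and Shahshahani, 1987]. Our chain makes a swap with probability $(N-n)/(N-n+1)$, so its gap is at least $1/n$. Its Poincaré inequality gives

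$$\operatorname{Var}F_h\le n\,E\operatorname{Var}(F_h\mid I\setminus\{v\}).$$

This implies (4), because $F_{h,v}$ is a function of $I\setminus\{v\}$.

Summing (4) over $h$ gives $\sum_h\operatorname{Var}F_h\le E\,o_j(\omega)$. By Cauchy–Schwarz, $d(P,P')^2\le\sum_h(\sqrt{P(h)}-\sqrt{P'(h)})^2$ for any two distributions. Let $\omega'$ be an independent copy of $\omega$. Frequencies are unbiased and $d$ is convex, so

$$E\,d\big(P^{(j)}(\cdot|\omega),Q^{(j)}\big)\le E\,d\big(P^{(j)}(\cdot|\omega),P^{(j)}(\cdot|\omega')\big)\le\Big(2\sum_h\operatorname{Var}F_h\Big)^{1/2}.\qquad∎$$

**Proof of Proposition 2.** Fix $\omega$ and put $t=t_{2k}(\omega)$. By Lemma 1, $t_{i-1}\le t_i+1$ for $1\le i\le2k$. Hence $t_{j-1}\le t+k$ for $k<j\le2k$. Since $t_{k-1}\ge1$, we also have

$$\sum_{j=k+1}^{2k}s_j\le t_{2k-1}-t_{k-1}+k\le t+k .$$

As $n-j+1\ge n/2$ in this range, Lemma 1 gives

$$\frac1k\sum_{j=k+1}^{2k}o_j(\omega)\le\frac{2k(t+k)+4k(t+k)}{n/2}=\frac{12k(t+k)}n .$$

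After taking expectations, some $j\in\{k+1,\dots,2k\}$ satisfies $E\,o_j\le12k(E\,t_{2k}+k)/n$. Apply Lemma 2 to this $j$. Passing from $j$-worlds to their $k$-marginals does not increase $d$, and $\sqrt{24}<5$. ∎

**Proof of Proposition 3.** Let $\mathcal L$ be a learner for $n$-worlds with risk $\rho$. Fix $\omega^*\in\mathcal K^{(4n)}$ and a blow-up of it. For a uniformly random permutation $\pi$ of $[4n]$, put

$$I_1=\pi\{1,\dots,2n\},\quad I_2=\pi\{n+1,\dots,3n\},\quad I_3=\pi\{2n+1,\dots,4n\}.$$

We construct one sample that is valid for both $I_1$ and $I_2$. Draw $n$ independent uniform values from $[2n]$. Rename the distinct values $n+1,n+2,\dots$ in order of first appearance, obtaining $z_1,\dots,z_n\in\{n+1,\dots,2n\}$. Given $I_1$, the blocks $\pi(z_1),\dots,\pi(z_n)$ are independent and uniform on $I_1$. Given $I_2$, they are independent and uniform on $I_2$.

Choose uniform positions in these blocks, and let $\omega$ be the induced $n$-world. For $i=1,2$, conditionally on $I_i$, the world $\omega$ is a sample from the ordered block model with uniform weights on $I_i$. Thus $E\,d(\mathcal L(\omega),Q_{I_i})\le\rho$, and so $E\,d(Q_{I_1},Q_{I_2})\le2\rho$.

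The pair $(I_2,I_3)$ has the same distribution as $(I_1,I_2)$. The triangle inequality and (1) therefore give

$$E\,d\big(P^{(k)}(\cdot\,|\,\omega^*\downarrow I_1),\,P^{(k)}(\cdot\,|\,\omega^*\downarrow I_3)\big)\le4\rho+\frac{k^2}{2n}.$$

Now average over $\omega^*\sim Q_f^{(4n)}$, where $f$ is any model of $\mathcal K$. The sets $I_1$ and $I_3$ are disjoint, so they induce independent samples of size $2n$. By convexity, the bound remains valid when the second frequency distribution is replaced by its mean $Q_f^{(k)}$. ∎

## C Proofs for Section 6

Throughout this section $0<\varepsilon\le1/400$, and $o(1)$ refers to $k\to\infty$.

### C.1 Tracing

In a *labeled model*, each element independently draws a hidden label from a finite set. The label determines a block of a fixed blow-up of a world of $\mathcal K$, and the element takes a uniform position in that block. Forgetting the labels leaves an ordered block model of $\mathcal K$. Among the labels are $L$ *marked* ones, denoted $1,\dots,L$, each of probability $\eta/L$.

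**Lemma 3.** *Consider a labeled model with $L\ge8000k$, and an integer $r\ge\max(1,\eta k/20)$. Suppose that a map $D$ from $k$-worlds to $2r$-element subsets of $[L]$ has the following property: for a sampled $k$-world $H$, with probability at least $1/4$, at least $r$ of its elements have labels in $D(H)$. Then*

$$n_{\mathcal K}(k,\varepsilon)\ge10^{-8}\,kL/\varepsilon^2 .$$

**Proof.** Sample a labeled world $\omega$ of size $n\ge k$. Let $N_h$ be the number of its elements with labels in $D(h)$, and put $q=2r\eta/L$.

Let $H=\omega\downarrow(1,\dots,k)$. Write $N_H=Z+Y$, where $Z$ counts among the first $k$ elements and $Y$ among the rest. Every set $D(h)$ has probability $q$, so $Y\sim\mathrm{Bin}(n-k,q)$ independently of $Z$. By hypothesis, $\Pr(Z\ge r)\ge1/4$. For a fixed $h$, the count $N_h$ is distributed as $Z_0+Y$ with an independent $Z_0\sim\mathrm{Bin}(k,q)$.

For any $\varphi:\mathbb R\to[0,1]$, exchangeability gives

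$$
\begin{aligned}
R_{\rm freq}(n,k)&\ge E\sum_h\big(P^{(k)}(h|\omega)-Q^{(k)}(h)\big)\varphi(N_h)\\
&=E\varphi(Y+Z)-E\varphi(Y+Z_0).
\end{aligned}
$$

Put $\sigma=\max(r,\sqrt{nq})$. Let $\varphi$ be $0$ up to $EY-2\sigma$, be $1$ from $EY+3\sigma$ on, and be linear in between.

By Chebyshev's inequality, $|Y-EY|\le2\sigma$ with probability at least $3/4$. If in addition $Z\ge r$, then $\varphi(Y+Z)-\varphi(Y)\ge r/(5\sigma)$. Since $\varphi$ is nondecreasing,

$$E\varphi(Y+Z)-E\varphi(Y)\ge\frac3{16}\cdot\frac r{5\sigma}.$$

On the other hand, $E\varphi(Y+Z_0)-E\varphi(Y)\le kq/(5\sigma)$, and $kq\le r/16$. Using $r^2/(nq)=rL/(2\eta n)\ge kL/(40n)$, we obtain

$$R_{\rm freq}(n,k)\ge\frac r{40\sigma}\ge\frac1{40}\min\Big(1,\sqrt{\frac{kL}{40n}}\Big).\tag{5}$$

Now let $x=kL/(80\cdot400^2\varepsilon^2)$ and $n=\lfloor x\rfloor$. The assumptions on $L$ and $\varepsilon$ give $x\ge k^2/(4\varepsilon)$, so $n\ge k^2/(8\varepsilon)$. By (5), $R_{\rm freq}(2n,k)\ge10\varepsilon$. Proposition 3 then gives $4R(n,k)\ge10\varepsilon-4\varepsilon$, so $R(n,k)>\varepsilon$. Since $R$ is nonincreasing in $n$, it follows that $n_{\mathcal K}(k,\varepsilon)>x$. ∎

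### C.2 The Unconstrained Case

**Proof of Theorem 1.** By Example 1, the ratio in the theorem is $\tau(k-1)$. Also $\tau(m)\ge2^m$.

*Upper bound.* A type over $k-2$ elements has at most $\tau(k-1)/\tau(k-2)$ extensions to one more parameter. Since $\tau(k-2)\ge k-1$, we have $(k-1)s_k\le\tau(k-1)$. For $n\ge2k$, Lemma 1 gives $o_k\le4k\tau(k-1)/n$. Lemma 2 then gives

$$R_{\rm freq}(n,k)\le\sqrt{8k\,\tau(k-1)/n}.$$

*Lower bound.* Let $L=\lfloor\tau(k-1)/10\rfloor$, and let $A$ be a set of $k^3$ further elements. Choose a uniformly random world $\omega^*\in\mathcal K$ on $A\cup[L]$. Its elements serve both as labels and as blocks. The marked labels have total probability $\eta=1/k$, and the remaining probability is uniform on $A$.

Call a $k$-tuple of labels *regular* if its entries are distinct and exactly one of them is marked. The labels of a sampled $k$-world form a regular tuple with probability $1/e-o(1)$. Given $h$, look for a regular tuple $y$ with $\omega^*\downarrow y=h$, and let $D(h)$ be a two-element set containing the marked entry of $y$. If there is no such tuple, choose $D(h)$ arbitrarily.

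Fix a regular tuple $x$ of true labels, so that $H=\omega^*\downarrow x$. We bound the probability, over $\omega^*$, that a regular $y\ne x$ also induces $H$. Let $p$ be the marked position of $y$, and let $j$ be the number of positions other than $p$ at which $x$ and $y$ differ.

If $j=0$, then $y$ differs from $x$ only in its marked entry. The type of that entry over the other $k-1$ entries is uniform and independent of $H$. These tuples contribute at most $L/\tau(k-1)\le1/10$.

For $j\ge1$ we use only the positions other than $p$. There are at most $k\cdot k^{4j}$ choices for $p$ and the entries at those positions. For graphs, let $e\{u,v\}$ be the edge indicator. Otherwise fix a relation $\mathsf r$ of arity at least 2, and let $e\{u,v\}$ be the exclusive or of $\mathsf r(u,v,\dots,v)$ and $\mathsf r(v,u,\dots,u)$. In both cases the $e\{u,v\}$ are independent fair bits. If $x$ and $y$ induce the same world, then

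$$e\{x_i,x_l\}=e\{y_i,y_l\}\qquad\text{for all distinct }i,l\ne p .$$

For a position $i$ with $x_i\ne y_i$, at most one $l$ satisfies $\{x_i,x_l\}=\{y_i,y_l\}$. So at least $j(k-3)/2$ of these equations relate two different bits. Each bit occurs in at most two equations. The nontrivial equations therefore form paths and cycles of length at least two, and their rank is at least half their number. They all hold with probability at most $2^{-j(k-3)/4}$. The total contribution of $j\ge1$ is at most

$$k\sum_{j\ge1}\big(k^4\,2^{-(k-3)/4}\big)^j=o(1).$$

Thus $D(H)$ contains the label of an element of $H$ with probability at least $0.9/e-o(1)$. This exceeds $1/4$ for $k$ beyond an absolute constant. Fix a world $\omega^*$ for which the same bound holds, and apply Lemma 3 with $r=1$. ∎

### C.3 Arbitrary Constraints

In a general class the elements of $A$ may not be recognizable from the relations among them. The next lemma avoids the need to recognize them.

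Let $\omega^*\in\mathcal K$, let $A$ and $B$ be disjoint nonempty sets of its elements, and let $M\ge1$. Call $b\in B$ *rare over* $A'\subseteq A$ if at most a fraction $1/M$ of $B$ has the type of $b$ over $A'$. Call $A'$ *good* if at least half of $B$ is rare over it.

Perform $k$ independent trials, each of which selects a uniform element of $A$ with probability $1/2$ and selects nothing otherwise. Let $A_k$ be the set of selected elements. Put $G=(k+1)^{|A|}$. If $\mathcal K$ is ordered, we may instead put $G=2^{|A|+k}$.

**Lemma 4.** *Suppose that $k$ exceeds a suitable absolute constant, that $A_k$ is good with probability at least $1/2$, and that*

$$L:=\big\lfloor M\,G^{-21/k}/200\big\rfloor\ge8000k .$$

*Then $n_{\mathcal K}(k,\varepsilon)\ge10^{-8}kL/\varepsilon^2$.*

**Proof.** Fix a blow-up of $\omega^*$, and draw $b_1,\dots,b_L$ independently and uniformly from $B$. Use the labels $A\cup[L]$, with probability $1/2$ spread uniformly over each part, so that $\eta=1/2$. A label in $A$ is assigned its own block, and a marked label $l$ is assigned block $b_l$. Put $r=\lfloor k/20\rfloor\ge k/21$.

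A *guess* for $h\in\mathcal K^{(k)}$ is an injection $\gamma$ from a subset $A'\subseteq A$ into $[k]$. When we use $G=2^{|A|+k}$, we also require $\gamma$ to preserve the order, so that it is determined by its domain and image. In both cases $h$ has at most $G$ guesses. With $\mathbf a$ enumerating $A'$, let $D_\gamma(h)$ be the set of $l\in[L]$ such that $b_l$ is rare over $A'$ and

$$\omega^*\downarrow(\mathbf a,b_l)=h\downarrow(\gamma\mathbf a,v)\quad\text{for some }v\in[k]\setminus\gamma(A').$$

If some $D_\gamma(h)$ has at least $2r$ elements, let $D(h)$ consist of $2r$ elements of one such set. Otherwise choose $D(h)$ arbitrarily.

Sample a labeled $k$-world $H$, and let $T$ be the set of marked labels that occur in it. We prove two claims.

*Some guess yields many labels.* The unmarked labels that occur form a set distributed as $A_k$. With probability at least $1/2-o(1)$, this set is good and at least $k/3$ elements are marked. Condition on such an outcome for the unmarked elements and their labels.

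Reveal the marked labels one at a time, revealing $b_l$ when $l$ first occurs. Each step produces a new label with rare $b_l$ with conditional probability at least $(1-k/L)/2\ge1/3$. So with probability $1-o(1)$ there are at least $k/10\ge2r$ such labels. Let $\gamma$ send each unmarked label that occurs to an element carrying it. By property 2 of the blow-up, $\gamma$ is a guess and $D_\gamma(H)$ contains all these labels.

*No guess yields many false labels.* Condition on the labels and positions of the $k$ elements and on $(b_l)_{l\in T}$. This determines $H$, and it leaves the $b_l$ with $l\notin T$ independent and uniform. For a fixed guess, each $l\notin T$ lies in $D_\gamma(H)$ with probability at most $k/M$, since at most $k$ rare types qualify. Hence

$$\Pr\big(\exists\gamma:\ |D_\gamma(H)\setminus T|\ge r\big)\le G\binom Lr\Big(\frac kM\Big)^r\le G\Big(\frac{eLk}{rM}\Big)^r\le\Big(\frac{21e}{200}\Big)^r=o(1).$$

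Together, the two claims give $|D(H)\cap T|\ge r$ with probability at least $1/2-o(1)\ge1/4$. Fix $b_1,\dots,b_L$ for which this bound holds, and apply Lemma 3. ∎

**Proof of Theorem 2.**

(a) For $n\ge4k$ this follows from Proposition 2. For $n<4k$ the claimed bound exceeds 1.

(b) Choose $\omega^*$ and $A$ with $|A|\le m$ and $T_{\omega^*}(A)=\tau(m)$. For large $k$ the set $A$ is nonempty, because $\tau(m)\ge Ck>\tau(0)$. Let $B$ contain one element of each type over $A$, and put $M=\tau(m)$. Then $A$ itself is good, and

$$\Pr(A_k\ne A)\le m\,e^{-k/(2m)}\le k^{-1/2}.$$

Moreover $G\le(k+1)^m\le e^k$, so $L\ge\lfloor e^{-21}\tau(m)/200\rfloor$. Lemma 4 applies when $C$ is large enough.

(c) Let $\nu$ be the VC dimension. We first show that randomly discarding parameters preserves a constant fraction of the types.

Let $B$ contain one element of each type over a set $A$. For a set $J$ of tests with parameters in $A$, let $N(J)$ be the number of truth assignments to $J$ realized in $B$. The difference $N(J)-N(J\setminus\{\theta\})$ counts the pairs of these assignments that differ only at $\theta$. A subset $V$ of a binary cube with VC dimension at most $\nu$ spans at most $\nu|V|$ edges of the cube [Haussler et al., 1994]. Hence

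$$\sum_{\theta\in J}\big(N(J)-N(J\setminus\{\theta\})\big)\le\nu N(J).$$

Include each test in $J$ independently with probability $\rho$, and put $g(\rho)=E\,N(J)$. The expectation of the left side is $\rho g'(\rho)$. Thus $\rho g'\le\nu g$, and integration gives $g(\rho)\ge\rho^\nu|B|$.

Since $a=2$, each test has at most one parameter, and each element is the parameter of at most $u=2|S|$ tests. Comparing with the set of parameters of the tests in $J$, we obtain:

> $(*)$ If each element of $A$ is retained independently with probability at least $1-(1-\rho)^u$, then in expectation $B$ realizes at least $\rho^\nu|B|$ types over the retained set.

Choose $\rho<1$ with $\rho^\nu\ge0.9$, and then $\alpha\in(0,1]$ with $e^{-1/(4\alpha)}\le(1-\rho)^u$. Take $|A|\le\alpha k$ and $M=|B|=\tau(\lfloor\alpha k\rfloor)$. For large $k$ the set $A$ is nonempty.

A Poisson number of trials with mean $k/2$ selects the elements of $A$ independently, each with probability $1-e^{-k/(4|A|)}$. That number is at most $k$ with probability $1-o(1)$. By $(*)$, the set $B$ therefore realizes at least $(0.9-o(1))M$ types over $A_k$ in expectation. By Markov's inequality it realizes at least $3M/4$ types with probability at least $1/2$. In that event at least half of the elements of $B$ are alone in their type, so $A_k$ is good.

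As $\mathcal K$ is ordered, we may take $G\le2^{2k}$. Since $M/k\to\infty$, Lemma 4 gives

$$n_{\mathcal K}(k,\varepsilon)=\Omega\big(k\,\tau(\lfloor\alpha k\rfloor)/\varepsilon^2\big).$$

Finally, apply $(*)$ with $|A|\le2k$, $|B|=\tau(2k)$, retention probability $\alpha/4$, and $\rho=\alpha/(4u)$. The retained set has at most $\alpha k$ elements with probability $1-o(1)$. Hence

$$\big((\alpha/4u)^\nu-o(1)\big)\,\tau(2k)\le\tau(\lfloor\alpha k\rfloor).$$

So $\tau(\lfloor\alpha k\rfloor)$, $\tau(k)$ and $\tau(2k)$ agree up to constant factors, and the lower bound matches (a). ∎

**Proof of Theorem 3.** The implication (A)$\Rightarrow$(C) follows from (2) and Theorem 2(a), and (C)$\Rightarrow$(B) is immediate.

(A)$\Rightarrow$(D): Choose $n$, polynomial in $k$ and $1/\varepsilon$, so that both the bound of Theorem 2(a) and $k^2/(2n)$ are at most $\varepsilon/2$. For each model $f$ of $\mathcal K$, some $\omega\in\mathcal K^{(n)}$ then satisfies $d(P^{(k)}(\cdot|\omega),Q_f^{(k)})\le\varepsilon/2$. By (1), its uniformly weighted blow-up is the required model.

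Now suppose that (A) fails. We prove the two exponential bounds, which show that (B) and (D) fail too. Take a world of $\mathcal K$ with

$$j=\big\lfloor k/(2a\ln(4a))\big\rfloor$$

shattered tests. Let $A$ be their set of parameters, so that $1\le|A|\le aj$ for large $k$. Let $B$ contain one witness for each of the $2^j$ truth assignments.

Each element of $A$ is missing from $A_k$ with probability at most $e^{-k/(2aj)}\le1/(4a)$. So each test has a missing parameter with probability at most $1/4$. By Markov's inequality, with probability at least $1/2$, at least $j/2$ tests have all their parameters in $A_k$. In that event every element of $B$ is rare for $M=2^{j/2}$. Since $G\le(k+1)^k$, Lemma 4 applies with $L\ge\lfloor2^{j/2}(k+1)^{-21}/200\rfloor$. This gives $n_{\mathcal K}(k,\varepsilon)=2^{\Omega(k)}$.

For the number of blocks, consider the ordered block model that puts weight $1/2$ uniformly on each of $A$ and $B$. With probability at least $1/3$, the event just described occurs and at least $k/3$ elements fall in blocks of $B$. Condition on such an outcome for the elements in $A$ and their blocks. The worldlet then determines the types over $A_k$ of the other elements. These types are independent, and each value has probability at most $2^{-j/2}$. So every worldlet has conditional probability at most $2^{-jk/6}$.

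Any ordered block model with $b$ blocks is supported on at most $b^kk!\le(bk)^k$ worldlets. If $bk\le2^{j/6-1}$, our model gives this support probability at most $2/3+2^{-k}$. The two $k$-marginals are then at distance at least $1/4$ for large $k$. Hence $2^{\Omega(k)}$ blocks are needed.

Finally, suppose that the VC density is $\delta\in(1,\infty)$. Theorem 2(a) bounds the limit superior by $\delta+1$. For any $\delta'\in(1,\delta)$ there are infinitely many $m$ with $\tau(m)\ge m^{\delta'}$. Every large $m$ equals $\lfloor k/(3\ln k)\rfloor$ for some $k$. Along these values of $k$, Theorem 2(b) eventually applies and gives $n_{\mathcal K}(k,\varepsilon)\ge k^{1+\delta'-o(1)}$. Let $\delta'$ tend to $\delta$. ∎
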